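# Translating Propositional Logic Programs into Single Hidden Layer Networks at Every Activation Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The translation algorithm of the C-IL²P system turns a propositional general logic program into a network, with one hidden layer of semi-linear neurons, that computes the program's fixed point operator. It requires the tolerance $\delta=(1-A_{\min})/(1+A_{\min})$ to be below $1/\max(k,\mu)$. Here $A_{\min}$ is the least activation read as true, $k$ bounds the length of clause bodies, and $\mu$ bounds the number of clauses per head. This paper presents a translation that is sound for every $A_{\min}\in(0,1)$. For $A_{\min}\ge 1/2$, its size is polynomial apart from a factor $e^{O(\Lambda)}$, where $\Lambda=\min\{\delta^2k,\ \delta\sqrt{k\ln 2\mu}\}$. In that range, polynomial size therefore suffices up to tolerances of order $\sqrt{\ln(2\mu k)/k}$. We also show that, when $\mu\ge\delta^2k$, some program forces the total weight into an output neuron to be $e^{\Omega(\Lambda)}$, in units of that neuron's activating potential. Hence, for $A_{\min}\ge1/2$ and $k\le\mu$, all programs have single hidden layer translations of polynomial size and polynomial output weight if and only if $\delta^2k=O(\ln 2\mu)$.

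**Keywords:** neural-symbolic integration, logic programming, artificial neural networks, noise tolerance, lower bounds

## 1. Introduction

Neural-symbolic integration seeks to place declarative knowledge inside networks of continuous neurons. Such neurons do not deliver exact truth-values, so a whole interval of activations has to be read as "*true*", and another as "*false*". A sound translation must give the right answer wherever in these intervals its inputs lie. The wider the intervals, the more imprecision the network can absorb.

In [1], Hölldobler and Kalinke showed that the operator $T_{\mathcal P}$ of a propositional program $\mathcal P$ is computed by a network with one hidden layer of binary threshold units. In [2], Towell and Shavlik encoded rules with differentiable neurons, under restrictions on the numbers of rules and antecedents.

In [3, Theorem 3], Garcez and Zaverucha proved that one hidden layer of bipolar semi-linear neurons computes $T_{\mathcal P}$, with "*true*" represented by $[A_{\min},1]$ and "*false*" by $[-1,-A_{\min}]$. Their network has one hidden neuron per clause, and requires

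$$A_{\min}>\frac{\max(k,\mu)-1}{\max(k,\mu)+1}.\tag{1}$$

The dependence on $\mu$ can be avoided by saturating the hidden neurons. The dependence on $k$ is the real obstacle. Later work has taken the method to other operators and to first order programs (see [4, 5]), but we know of no single hidden layer translation of polynomial size that improves on intervals of length $O(1/k)$.

Two other lines of work are close to this question. Sherstov [6] showed how to make polynomials robust to a constant amount of input noise. With the results of Buhrman et al. [7], this gives robust approximations of a clause body, with error $1/(4\mu)$ and degree $O(\sqrt{k\ln2\mu}+\ln2\mu)$. However, the degree cannot fall below order $\sqrt k$ even without noise [8]. On the negative side, Safran et al. [9] and Zhu and Ren [10] proved exponential lower bounds for the mean square approximation of inner product and parity on small boxes around Boolean points. The bound of [10] holds for ReLU networks with unrestricted weights. Those functions need exponentially many clauses, so these bounds do not decide whether a translation can be polynomial in the program.

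In Section 2, we present a translation algorithm that is sound for every $A_{\min}\in(0,1)$. In particular, $\max(k,\mu)$ in (1) can be replaced by $\sqrt k$ at polynomial cost in size. In Section 3, we apply it to deduction over imprecise recurrent links. In Section 4, we show that one hidden neuron per clause cannot improve on the dependence on $k$ in (1). We then show that, for $A_{\min}\ge1/2$ and sufficiently many clauses per head, the exponent in our bound on the output weights is optimal up to a constant factor. In Section 5, we discuss open questions and conclude.

## 2. From Logic Programs to Tolerant Neural Networks

A general logic program is a finite set of clauses $A\leftarrow L_1,\dots,L_j$, where $A$ is an atom and each $L_i$ is an atom or a negated atom. For an interpretation $I$, the interpretation $T_{\mathcal P}(I)$ makes $A$ true exactly when $I$ satisfies the body of some clause with head $A$.

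Our networks are those of [3]. Input and output neurons are labelled by atoms, and input neurons pass on their values unchanged. Connections run from the input layer to a single hidden layer, and from there to the output layer. A hidden or output neuron applies

$$h(x)=\frac{2}{1+e^{-\beta x}}-1,\qquad\beta>0,$$

to its *input potential*, the weighted sum of its inputs minus its threshold. We abbreviate $A_{\min}$ to $a$.

**Definition 1.** Let $0<a<1$. An input vector $x$ is *admissible* if $a\le|x_j|\le1$ for every $j$. It represents the interpretation $I_x$ in which the $j$th atom is true iff $x_j>0$. A network *computes $T_{\mathcal P}$ at level $a$* if, for every admissible $x$, its output vector is admissible and represents $T_{\mathcal P}(I_x)$. The *output weight* of a network is the largest sum of absolute values of the weights entering one output neuron.

**Example 2.** Consider the clause $A\leftarrow B_1,\dots,B_k$. The $k$ vectors with one coordinate $-a$ and all others $1$ falsify its body. Every coordinate of their average is $(k-1-a)/k$. If $a\le(k-1)/(k+1)$, this average is admissible and satisfies the body. By convexity, no single neuron can then recognize the body.

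We must therefore spread each clause over many hidden neurons. We first represent the clause by a trigonometric series that is constant on each box of admissible inputs. We then sample neurons from that series.

**Notation:** Given $\mathcal P$ and $a$, let

- $q\ge1$ be the number of clauses $C_l$ of $\mathcal P$;
- $k\ge1$, an upper bound on the number of literals in a body;
- $\mu\ge1$, an upper bound on the number of clauses with the same head;
- $\delta=(1-a)/(1+a)$, the *tolerance*;
- $\gamma=h^{-1}(a)$, the potential needed to activate a neuron;
- $\Lambda(D)=\min\{D,\sqrt{D\ln2\mu}\}$, for $D\ge0$;
- $z=2x/(1+a)$, the rescaled input.

Thus $x$ is admissible iff every $z_j$ is within $\delta$ of $1$ or $-1$, and (1) reads $\delta<1/\max(k,\mu)$. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. The constants in $O(\cdot)$ are also absolute, except along the sequences of Corollary 13.

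The *Tolerant Translation Algorithm* is as follows. Its three ingredients are constructed in Lemmas 3–5.

1. Calculate $R=1+80\delta^2k/a$ and $m=\lceil\log_3 4\mu\rceil$.
2. Let $\chi$ be the function of Lemma 3. For a literal $L$ on the $j$th atom, put $\varphi_L=(1-\chi(z_j))/2$ if $L$ is positive, and $\varphi_L=(1+\chi(z_j))/2$ otherwise.
3. For each clause $C_l$, with products taken over the literals of its body:
   - (a) if $R<m$, put $G_l=\prod_L(1-\varphi_L)$;
   - (b) otherwise, put $u_l=\prod_L(1-\varphi_L/R)$ and $G_l=p(u_l)$, where $p$ is the polynomial of Lemma 4.
4. For each atom $A$ that is the head of some clause:
   - (a) put $F_A=\sum_lG_l-\frac12$, summing over the clauses with head $A$;
   - (b) use Lemma 5 to approximate $F_A$ within $1/8$ by $v_0+\sum_{j\ge1}v_jh(w_j\cdot x-\theta_j)$;
   - (c) for each $j\ge1$, add a hidden neuron with weights $w_j$ and threshold $\theta_j$, and connect it to the output neuron $A$ with weight $8\gamma v_j$;
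   - (d) give $A$ the threshold $-8\gamma v_0$.
5. Give every other output neuron the threshold $\gamma$, and set all remaining weights to zero.

The cost of step 4 depends on the Fourier coefficients of $F_A$. Put $\varepsilon=a^2/(34k)$ and, for $f(z)=\sum_{t\in\mathbb Z^n}c_te^{i\pi t\cdot z/2}$, define

$$\|f\|=\sum_t|c_t|\,(1+\varepsilon|t|_1).$$

Then $\|1\|=1$. Moreover $\|fg\|\le\|f\|\,\|g\|$, because $1+\varepsilon|t+t'|_1\le(1+\varepsilon|t|_1)(1+\varepsilon|t'|_1)$.

The square root comes from the first lemma. A sine wave can be made exactly flat within $\delta$ of its extrema at a cost that is *quadratic* in $\delta$.

**Lemma 3.** *There is a real odd function $\chi$ of period 4, equal to $1$ on $[1-\delta,1+\delta]$, such that $\|\chi\|\le1+R/k$.*

**Proof:** Let $\rho=\min\{\delta,(1-\delta)/2\}$, $\Delta=\delta+\rho$ and $\kappa=\cos(\pi\Delta/2)$. Since $1-\delta\ge a$, we have

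$$\Delta\le2\delta,\qquad\kappa\ge1-\Delta\ge a/2,\qquad1-\kappa\le2\Delta^2,\qquad\Delta^2/\rho\le2/a.\tag{2}$$

For the last inequality, either $\rho=\delta\le1/3$ and $\Delta^2/\rho=4\delta$, or $\rho\ge a/2$ and $\Delta<1$.

Let $\zeta(u)=\cos(\pi u/2)-\kappa$ for $|u|\le\Delta$, and $\zeta(u)=0$ elsewhere. Put

$$E(z)=\sum_{j\in\mathbb Z}\bigl(\zeta(z-1-4j)-\zeta(z+1-4j)\bigr),\qquad\chi_0(z)=\frac{\sin(\pi z/2)-E(z)}{\kappa}.$$

The function $\chi_0$ is odd and equals $1$ on $[1-\Delta,1+\Delta]$. Hence

$$\chi(z)=\frac1{2\rho}\int_{-\rho}^{\rho}\chi_0(z+v)\,dv$$

is odd and equals $1$ on $[1-\delta,1+\delta]$.

We now bound the Fourier coefficients $E_t$ of $E$. The function $\zeta$ is continuous and nonnegative, with integral at most $2\Delta(1-\kappa)\le4\Delta^3$. Its derivative has total variation $2\pi\sin(\pi\Delta/2)\le\pi^2\Delta$. Estimating directly, and also after two integrations by parts, we obtain

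$$\Bigl|\int\zeta(u)e^{-i\pi tu/2}\,du\Bigr|\le4\Delta\min\{\Delta^2,t^{-2}\}\qquad(t\ne0).$$

Thus $|E_t|\le2\Delta\min\{\Delta^2,t^{-2}\}$ for $t\neq0$, while $E_0=0$. Therefore

$$\sum_t|E_t|\le4\Delta\int_0^\infty\min\{\Delta^2,t^{-2}\}\,dt=8\Delta^2.$$

Averaging multiplies the $t$th coefficient by a number of modulus at most $\min\{1,1/(\rho|t|)\}$. By (2), the coefficients $c_t$ of $\chi$ satisfy

$$\sum_t|c_t|\le\frac{1+8\Delta^2}{\kappa}\le1+\frac{10\Delta^2}{\kappa}\le1+\frac{80\delta^2}{a},\qquad\sum_t|t||c_t|\le\frac{1+8\Delta^2/\rho}{\kappa}\le\frac{34}{a^2}.$$

So $\|\chi\|\le1+80\delta^2/a+1/k=1+R/k$. □

The next polynomial is a variant of the small-error approximation of conjunctions in [7]. We build it as a product of Chebyshev polynomials, following Sherstov [11], but on a geometric sequence of nodes.

**Lemma 4.** *Let $1\le m\le R$ and $r=1-1/R$. There is a real polynomial $p$ such that $p(1)=1$, $|p(r^s)|\le3^{-m}$ for every integer $s\ge1$, and $\|p(u)\|\le e^{17\sqrt{Rm}}$ whenever $\|u\|\le2$.*

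**Proof:** Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. For $1\le s\le m$, put $d_s=\lceil2\sqrt{R/s}\rceil\le3\sqrt{R/s}$. Then

$$1-\cos\frac{\pi}{2d_s}\le\frac{\pi^2}{8d_s^2}\le\frac{s}{2R}\le1-e^{-s/R}\le1-r^s.$$

Hence $\alpha_s=(1-\cos(\pi/2d_s))/(1-r^s)$ lies in $(0,1]$. The polynomial $p_s(u)=\mathsf T_{d_s}(1-\alpha_s+\alpha_su)$ equals $1$ at $1$, vanishes at $r^s$, and has modulus at most $1$ on $[0,1]$.

Put $\eta=m/(2R)$ and $p_0(u)=\mathsf T_{d_m}(u+\eta)/\mathsf T_{d_m}(1+\eta)$. The denominator is at least $1+d_m^2\eta\ge3$, and $r^m\le1-\eta$. Thus $p_0(1)=1$, and $|p_0|\le1/3$ on $[0,r^m]$.

It follows that $p=p_0^m\,p_1\cdots p_m$ has the required values. Its degree is at most

$$3m\sqrt{R/m}+3\sqrt R\sum_{s\le m}s^{-1/2}\le9\sqrt{Rm}.$$

If $\|u\|\le2$, every argument $f$ of a Chebyshev polynomial above has $\|f\|\le5/2$. The recurrence $\mathsf T_{d+1}(f)=2f\mathsf T_d(f)-\mathsf T_{d-1}(f)$ gives $\|\mathsf T_d(f)\|\le6^d$ by induction. Hence $\|p(u)\|\le6^{9\sqrt{Rm}}\le e^{17\sqrt{Rm}}$. □

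The last ingredient is Barron's sampling method [12], used in the uniform norm as in [13]. We include a proof in order to keep track of the weights.

**Lemma 5.** *Let $f(x)=\sum_tb_t\cos(\omega_t\cdot x+\psi_t)$, where $b_t\ge0$, $\sum_tb_t<\infty$ and $\sum_tb_t|\omega_t|_1\le V$, with $V\ge2$. Then $f$ is approximated within $1/8$, uniformly on $[-1,1]^n$, by a function*

$$v_0+\sum_{j=1}^Nv_jh(w_j\cdot x-\theta_j)$$

*with $N=O(nV^2\ln V)$, $\sum_{j\ge1}|v_j|\le V$, and $|w_j|_1,|\theta_j|\le32V/\beta$.*

**Proof:** Terms with $\omega_t=0$ are constant, so we may assume $V'=\sum_tb_t|\omega_t|_1>0$. For a smooth function $g$ and $u\in[-1,1]$,

$$g(u)=\frac{g(-1)+g(1)}2+\frac12\int_{-1}^1g'(\theta)\operatorname{sgn}(u-\theta)\,d\theta.$$

Apply this to each nonconstant term of $f$, with $u=w\cdot x$ and $w=\omega_t/|\omega_t|_1$. For some constant $v_0$, we obtain

$$f(x)=v_0+\mathbb E\bigl[\xi\operatorname{sgn}(w\cdot x-\theta)\bigr].$$

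Here $t$ is drawn with probability $b_t|\omega_t|_1/V'$, $\theta$ is independent and uniform on $[-1,1]$, and $\xi=-V'\sin(|\omega_t|_1\theta+\psi_t)$.

Let $W=32V/\beta$. Replacing $\operatorname{sgn}(v)$ by $h(Wv)$ changes the expectation by at most

$$\frac V2\int_{\mathbb R}|\operatorname{sgn}v-h(Wv)|\,dv=\frac{2V\ln2}{\beta W}<\frac1{16}.$$

The random function $\xi h(W(w\cdot x-\theta))$ is bounded by $V$, and is $16V^2$-Lipschitz in the maximum norm. Average $N$ independent copies of it. With $K=\lceil1024V^2\rceil$, choose $K^n$ grid points such that every point of the cube is within $1/K$ of one of them.

By Hoeffding's inequality, the probability that the average differs from its expectation by more than $1/32$ at some grid point is at most $2K^n\exp(-N/(2048V^2))$. This is at most $1/2$ for $N=\lceil2048V^2(n\ln K+\ln4)\rceil$. Fix a sample with no such deviation. Moving off the grid adds at most $32V^2/K\le1/32$, so the total error is at most $1/8$. □

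We can now show that the translation is sound, with no condition relating $A_{\min}$ to the program.

**Theorem 6.** *Let $\mathcal P$ be a propositional general logic program, let $a\in(0,1)$, and put $\Lambda=\Lambda(\delta^2k/a)$. The Tolerant Translation Algorithm yields a feedforward network, with a single hidden layer and semi-linear neurons, that computes $T_{\mathcal P}$ at level $a$. The number of hidden neurons is at most*

$$C\,q\,\mu^2k^3a^{-4}\ln(2\mu k/a)\;e^{C\Lambda}.\tag{3}$$

*For some $V\le C\mu ka^{-2}e^{C\Lambda}$, the output weight is at most $8\gamma V$, and the weights and thresholds of the hidden neurons have modulus at most $32V/\beta$.*

**Proof:** We first bound the size. By Lemma 3,

$$\|1-\varphi_L\|\le1+\frac R{2k},\qquad\|1-\varphi_L/R\|\le1-\frac1{2R}+\frac{1+R/k}{2R}=1+\frac1{2k}.$$

In step 3(a), therefore, $\|G_l\|\le e^{R/2}$. In step 3(b), $\|u_l\|\le e^{1/2}<2$ and Lemma 4 applies. In both cases,

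$$\|G_l\|\le\exp\bigl(17\min\{R,\sqrt{Rm}\}\bigr)\le Ce^{C\Lambda}.$$

The last inequality holds because $m\le4\ln2\mu$ and $R\le81\max\{1,\delta^2k/a\}$.

Let $c_t$ be the Fourier coefficients of $F_A$. Since $F_A$ is real, it equals $\sum_t|c_t|\cos(\omega_t\cdot x+\arg c_t)$ with $\omega_t=\pi t/(1+a)$. Moreover,

$$\sum_t|c_t||\omega_t|_1\le\pi\|F_A\|/\varepsilon\le C\mu ka^{-2}e^{C\Lambda}=:V.$$

If $A$ is the head of $\mu_A$ clauses, then $F_A$ depends on at most $\mu_Ak$ inputs, and Lemma 5 uses $O(\mu_AkV^2\ln V)$ hidden neurons. Summing over heads gives $O(qkV^2\ln V)$, which is at most (3). The bounds on the weights follow from Lemma 5 and step 4(c).

Now let $x$ be admissible. By Lemma 3, $\varphi_L=0$ if $L$ is true in $I_x$, and $\varphi_L=1$ otherwise. In step 3(b), this gives $u_l=r^s$, where $s$ is the number of false literals in the body of $C_l$. So in both cases of step 3, $G_l=1$ if the body is true, and $|G_l|\le3^{-m}\le1/(4\mu)$ if it is false.¹

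($\leftarrow$) Suppose that some clause with head $A$ has a true body. Then $F_A\ge1-\frac14-\frac12=\frac14$, and its approximation is at least $1/8$. The input potential of $A$ is at least $\gamma$, and its activation lies in $[a,1]$.

($\rightarrow$) Suppose that no clause with head $A$ has a true body. If $A$ is a head, then $F_A\le\frac14-\frac12=-\frac14$, and the input potential of $A$ is at most $-\gamma$. Otherwise that potential is $-\gamma$, by step 5. As $h$ is odd, the activation lies in $[-1,-a]$. □

**Example 7.** Let $k\ge9$ and

$$A_{\min}\ge\frac{\sqrt k-1}{\sqrt k+1}.$$

Then $a\ge1/2$ and $\Lambda\le2$, so $O(q\mu^2k^3\ln2\mu k)$ hidden neurons suffice. More generally, (3) remains polynomial in $q$, $\mu$ and $k$ as long as $a\ge1/2$ and $\delta^2k$ is at most a fixed multiple of $\ln2\mu k$.

*Remark 1.* Our constants are large, and the gain is asymptotic. When (1) holds, the network of [3] is smaller and should be preferred. Proposition 10 will show that, without (1), some increase in size is unavoidable in general.

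## 3. Massively Parallel Deduction over Imprecise Links

As in [1, 3], we iterate $T_{\mathcal P}$ by giving every atom an input and an output neuron, and feeding each output back to the corresponding input. In [3] the recurrent links have weight exactly $1$. Since we can now choose the level freely, we can allow these links any fixed amount of attenuation.

**Theorem 8** ([15]; see also [3, Theorem 7]). *If $\mathcal P$ is acceptable in the sense of [14], then $T_{\mathcal P}$ has exactly one fixed point. It is the stable model of $\mathcal P$, and the iterates of $T_{\mathcal P}$ converge to it from every interpretation.*

**Corollary 9.** *Let $0<a\le a'<1$. Translate $\mathcal P$ at level $a$, using $h^{-1}(a')$ in place of $\gamma$ in steps 4 and 5. Suppose that, at each iteration, each recurrent link multiplies its signal by an arbitrary factor in $[a/a',1]$. If the initial input $x$ is admissible, then the input after $j$ iterations is admissible and represents $T_{\mathcal P}^j(I_x)$. If $\mathcal P$ is acceptable, it represents the stable model for all sufficiently large $j$.*

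**Proof:** By the proof of Theorem 6, an admissible input produces outputs with the correct signs and with moduli in $[a',1]$. After attenuation, the moduli lie in $[a,1]$. The first claim follows by induction. The second follows from Theorem 8, since there are finitely many interpretations. □

## 4. Lower Bounds

We now compare our translation with all other single hidden layer networks. We use the program

$$\mathcal P_{k,\mu}=\{A\leftarrow B_{l,1},\dots,B_{l,k}\ :\ 1\le l\le\mu\},$$

whose atoms are all distinct. It defines the function studied by Minsky and Papert [16]. Any input other than the $B_{l,i}$ is held at $1$.

Firstly, let us count hidden neurons, with no restriction on weights or activation functions. The argument uses only the rank of the first layer of weights, as do the lower bounds for robust memorization in [17].

**Proposition 10.** *A network that computes $T_{\mathcal P_{k,\mu}}$ at level $a$ has more than $\delta k\mu$ hidden neurons. In particular, one hidden neuron per clause is possible only if $a>(k-1)/(k+1)$.*

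**Proof:** Let $n=k\mu$, and let $\Omega$ be the matrix of weights from the $n$ body atoms to the hidden layer. Fix an atom $i$, and let $z\in\{-1,1\}^n$ satisfy only the body that contains it. Write $e_i$ for the $i$th unit vector.

The boxes $z+[-\delta,\delta]^n$ and $z-2e_i+[-\delta,\delta]^n$ require different outputs. Their images under $\Omega$ are therefore disjoint compact convex sets. Separating them strictly, we find $w$ in the row space of $\Omega$ with

$$w\cdot z-\delta|w|_1>w\cdot z-2w_i+\delta|w|_1,$$

that is, $w_i>\delta|w|_1$. Scale $w$ so that $w_i=1$, and make it the $i$th row of an $n\times n$ matrix.

This matrix has trace $n$. Its eigenvalues have modulus below $1/\delta$, because its absolute row sums do. So its rank, and hence that of $\Omega$, exceeds $\delta n$. □

We next bound the output weight. We construct two distributions of admissible inputs that nearly always disagree about $A$, but that no hidden neuron can tell apart. This is the discriminator method of [18].

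The starting point is Boolean. The following lemma is a dual form of the lower bound in [7], stated for distributions as in [19]. We derive it from Špalek's construction [20].

**Lemma 11.** *Let $m\ge1$ and $d\ge2$ be integers. There are probability distributions $\nu_+$ and $\nu_-$ on $\{0,1\}^{md^2}$ that give the same expectation to every monomial of degree at most $md$, and satisfy $\nu_+(0)\ge18^{-m}$ and $\nu_-(0)=0$.*

**Proof:** If $Q$ is a polynomial of degree less than $d$, then

$$\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}Q(j^2)=0,$$

since this is a finite difference of order $2d$ of a polynomial of lower degree. Take $Q(s)=(g(s)-g(2))/(s-2)$, where $\deg g\le d$. With $\rho_j=\binom{2d}{d+j}/\binom{2d}{d}\le1$, we get

$$g(0)-g(2)-4\sum_{j=1}^d(-1)^j\rho_j\,\frac{g(j^2)-g(2)}{j^2-2}=0.$$

Now $\sum_{j\ge1}|j^2-2|^{-1}\le\frac32+\sum_{j\ge3}\frac1{j(j-1)}=2$. The identity thus defines a signed measure on $\{0,\dots,d^2\}$ that has mass $1$ at $0$, has total variation at most $18$, and annihilates polynomials of degree at most $d$.

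Spread its mass at $s$ evenly over the vectors of $\{0,1\}^{d^2}$ with $s$ ones. The mean of a multilinear monomial of degree $j$ over these vectors is $\binom sj/\binom{d^2}j$, a polynomial of degree $j$ in $s$. So the new measure annihilates monomials of degree at most $d$.

Take the product of $m$ copies of this measure. It has mass $1$ at $0$ and total variation at most $18^m$. It annihilates every monomial of degree at most $md$, since such a monomial has degree at most $d$ in one of the $m$ groups of variables. In particular, its positive and negative parts have equal mass. Normalizing them gives $\nu_+$ and $\nu_-$. □

In the next proof, the passage from one clause to many follows the one-sided hardness amplification of [21, 22]. Input noise is also used to damp characteristic functions in [10]. The additional step is to let a block of about $\delta^{-2}$ atoms play the role of one Boolean variable. We make one random atom of the block false, and raise the whole block slightly so that its mean does not move.²

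**Theorem 12.** *Let $a\in(0,1)$ and $\mu\ge\delta^2k$. Every single hidden layer network that computes $T_{\mathcal P_{k,\mu}}$ at level $a$ has output weight at least*

$$c\,\gamma\,e^{c\Lambda(\delta^2k)}.$$

*This holds for any number of hidden neurons, with any incoming weights and thresholds, and even if they have arbitrary measurable activation functions with values in $[-1,1]$.*

**Proof:** Write the input potential of $A$ as

$$U(z)=\sum_jv_jg_j(w_j\cdot z)-\theta,\qquad|g_j|\le1,$$

and let $S=\sum_j|v_j|$. The values of $U$ lie in an interval of length $2S$. They include a value at least $\gamma$ and a value at most $-\gamma$. Hence

$$S\ge\gamma,\qquad\text{and}\qquad U\ge\gamma-2S\ \text{ everywhere}.\tag{4}$$

*Parameters.* Put $K=\delta^2k/193$. If $K<18^3$, the theorem follows from (4) for small enough $c$. Otherwise $\mu\ge K\ge18^3$, and we define

$$m=\Bigl\lfloor\min\Bigl\{\frac K{18^2},\frac{\log_{18}\mu}3\Bigr\}\Bigr\rfloor,\qquad d=\bigl\lfloor\sqrt{K/m}\bigr\rfloor,\qquad\lambda=md,\qquad\mu'=18^m\lambda.$$

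Then $m\ge1$, $d\ge18$, and $\frac12\sqrt{Km}\le\lambda\le\sqrt{Km}$. It follows that

$$\lambda\ge c\Lambda(\delta^2k),\qquad\mu'\le\sqrt\mu\,18^{3m/2}\le\mu,\qquad\mu'\le(18d)^m\le2^{\lambda/2}.\tag{5}$$

Let $b=\lceil192/\delta^2\rceil\le193/\delta^2$ and $M=md^2\le K$. Since $Mb\le k$, we can select $M$ disjoint blocks of $b$ atoms in each body.

*Inputs for one clause.* Given $y\in\{0,1\}^M$, define a random vector in $\mathbb R^k$ by

$$Z_y=\mathbf 1+\eta+\sum_{j=1}^My_jJ_j.$$

Each coordinate of $\eta$ is the sum of two uniform variables on $[-\delta/4,\delta/4]$. The vector $J_j$ is $(2/b)\mathbf 1_j-2e_i$, where $\mathbf 1_j$ is the indicator of block $j$, and $i$ is uniform in that block. All choices are independent.

As $|\eta_i|\le\delta/2$ and $2/b\le\delta/2$, every coordinate of $Z_y$ is within $\delta$ of $1$ or $-1$. The input is therefore admissible, and it satisfies the body iff $y=0$.

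For $t\in\mathbb R^k$, let $t^{(j)}$ be its restriction to block $j$, and $t^{(0)}$ its restriction to the remaining atoms. Write $|\cdot|$ for the Euclidean norm. We have

$$\mathbb EJ_j=0,\qquad\mathbb E(t\cdot J_j)^2\le\frac{4|t^{(j)}|^2}b\le\frac{\delta^2|t^{(j)}|^2}{48}.\tag{6}$$

Thus $\kappa_j=\mathbb Ee^{it\cdot J_j}-1$ satisfies $|\kappa_j|\le\delta^2|t^{(j)}|^2/96$.

On any set of coordinates, the noise $\eta$ has characteristic function

$$\Psi(t)=\prod_i\Bigl(\frac{\sin(\delta t_i/4)}{\delta t_i/4}\Bigr)^2,\qquad0\le\Psi(t)\le\frac1{1+\delta^2|t|^2/48}.\tag{7}$$

Here we used $(\sin v/v)^2\le1/(1+v^2/3)$. For $|v|\le\pi$, this follows from Euler's product, which gives $\sin v/v\le e^{-v^2/6}$. For $|v|>\pi$, it follows from $v^2\ge1+v^2/3$.

The characteristic function of $Z_y-\mathbf 1$ is

$$\Phi_y(t)=\Psi(t^{(0)})\prod_{j=1}^M\Psi(t^{(j)})(1+y_j\kappa_j)=\sum_{X\subseteq\{1,\dots,M\}}c_X\prod_{j\in X}y_j.$$

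By (7) and the bound on $\kappa_j$, its coefficients satisfy

$$\sum_X2^{|X|}|c_X|=\Psi(t^{(0)})\prod_{j=1}^M\Psi(t^{(j)})(1+2|\kappa_j|)\le1.$$

Take $\nu_\pm$ from Lemma 11. The terms with $|X|\le\lambda$ have equal expectations under them, and the other coefficients have moduli summing to at most $2^{-\lambda}$. So, for every $t$,

$$\bigl|\mathbb E_{\nu_+}\Phi_y(t)-\mathbb E_{\nu_-}\Phi_y(t)\bigr|\le2^{-\lambda}.\tag{8}$$

*Inputs for the program.* Form $Z^-\in\mathbb R^{k\mu}$ by drawing, independently for each clause, first $y$ from $\nu_-$ and then $Z_y$. Form $Z^+$ in the same way, but use $\nu_+$ for the first $\mu'$ clauses.

No body is ever true under $Z^-$. Under $Z^+$, all bodies are false with probability at most $(1-18^{-m})^{\mu'}\le e^{-\lambda}$. By the correctness of the network and (4),

$$\mathbb EU(Z^+)-\mathbb EU(Z^-)\ge2\gamma-2Se^{-\lambda}.\tag{9}$$

*One hidden neuron.* Let $w\ne0$, scaled so that $\delta^2|w|^2=48$, and put $Y^\pm=w\cdot(Z^\pm-\mathbf 1)$. Replace $\nu_-$ by $\nu_+$ one clause at a time. By (8) and (5), the characteristic functions of $Y^+$ and $Y^-$ differ everywhere by at most $\mu'2^{-\lambda}\le2^{-\lambda/2}$.

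By (7), each of them has modulus at most $1/(1+\tau^2)$ at $\tau\in\mathbb R$. Hence $Y^\pm$ have bounded densities $f_\pm$, and Plancherel's theorem gives

$$\int(f_+-f_-)^2\le\frac{2^{-\lambda/2}}{2\pi}\int\frac{2\,d\tau}{1+\tau^2}=2^{-\lambda/2}.$$

Given the vectors $y$, each $Y^\pm$ is a sum of independent centred variables. Each noise coordinate has variance $\delta^2/24$, so (6) yields

$$\mathbb E(Y^\pm)^2\le\delta^2|w|^2\Bigl(\frac1{24}+\frac1{48}\Bigr)=3.$$

Put $T=2^{\lambda/10}$. Using the Cauchy–Schwarz inequality on $[-T,T]$ and Chebyshev's inequality outside it,

$$\int|f_+-f_-|\le\sqrt{2T}\,2^{-\lambda/4}+\frac6{T^2}\le8\cdot2^{-\lambda/5}.$$

This distance is unchanged by a common scaling or translation of $Y^\pm$. So the mean activation of any hidden neuron differs by at most $8\cdot2^{-\lambda/5}$ between $Z^+$ and $Z^-$. For a neuron with $w_j=0$, it does not differ at all.

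Summing over the hidden neurons and using (9), we obtain

$$2\gamma\le S\,(8\cdot2^{-\lambda/5}+2e^{-\lambda})\le10\,S\,2^{-\lambda/5}.$$

Hence $S\ge\gamma2^{\lambda/5}/5$, and the theorem follows from (5). □

For $a\ge1/2$, we have $\Lambda(\delta^2k/a)\le2\Lambda(\delta^2k)$. The exponents in Theorems 6 and 12 then agree up to a constant factor, and this locates the limit of polynomial translation.

**Corollary 13.** *Let $k$, $\mu$ and $a$ vary along a sequence with $k\le\mu$, $\mu\to\infty$ and $1/2\le a<1$. The following are equivalent.*

1. *$\delta^2k=O(\ln\mu)$; that is, $1-A_{\min}=O\bigl(\sqrt{(\ln\mu)/k}\bigr)$.*
2. *For every program $\mathcal P$ with bounds $k$ and $\mu$, some single hidden layer network with at most $q\mu^{O(1)}$ hidden neurons and output weight at most $\gamma\mu^{O(1)}$ computes $T_{\mathcal P}$ at level $a$.*

**Proof:** The first statement implies the second by Theorem 6. Conversely, $\delta^2k\le k\le\mu$, so Theorem 12 applies to $\mathcal P_{k,\mu}$ and gives $\Lambda(\delta^2k)=O(\ln\mu)$. Whichever term attains the minimum in $\Lambda$, it follows that $\delta^2k=O(\ln\mu)$. □

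*Remark 2.* Theorem 12 needs both many clauses and a single hidden layer. At any level, one steep neuron per atom brings the inputs as close to $\pm1$ as desired. For a single clause, the output neuron can then compute the conjunction directly. For an arbitrary program, the network of [3] can be placed on top, at the price of a second hidden layer.

## 5. Future Work and Conclusion

Theorem 12 bounds the sum of the output weights. It does not exclude a network with polynomially many hidden neurons and superpolynomial weights. For unrestricted weights we have proved only Proposition 10. It also remains to find the right exponent when $\mu<\delta^2k$, and when $A_{\min}$ tends to $0$.

Another question concerns the construction itself. Step 4 uses random sampling, and we have not optimized the polynomial factor in (3). The hidden neurons no longer correspond one to one with the clauses, and we have not studied how this affects learning or rule extraction.

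In this paper, we have shown that a single hidden layer of semi-linear neurons computes $T_{\mathcal P}$ at every activation level, with explicit bounds on size and weights. One hidden neuron per clause requires, in the worst case, a tolerance below $1/k$. For $A_{\min}\ge1/2$, polynomially many neurons reach tolerances of order $\sqrt{\ln(2\mu k)/k}$. When $k\le\mu$, no single hidden layer translation of polynomial output weight improves on this order.

## Notes

1. For a fact the products are empty, so $G_l=1$. Repeated or complementary literals in a body need no special treatment.
2. The quantity $\delta^2k$ has a counterpart in communication complexity, where a bound of the same form holds for the gap version of the $\ell_\infty$ distance problem [23].
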